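\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\IPW}{\mathrm{IPW}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the Central Limit Theorem for Reservoir Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of \cite{morrison2025} for online experiments in which arriving units are paired with units held in a reservoir. The original argument reduces the problem to the matched-pair theorem of \cite{brs2022}. Ours reduces it to the classical central limit theorem for IID sums. Once a covariate imbalance term is removed from an experiment of size $T$, replacing all of the paired assignments by independent coin flips changes the characteristic function of the normalized estimator by $o(1)$, however the pairs were chosen from the covariates. No conditional or martingale limit theorem is needed, and there is no Lindeberg condition to check. The proof requires only that the outcomes have finite variance, and it allows a reservoir of size $o_p(T)$ in place of $o_p(\sqrt{T/\log T})$.
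\end{abstract}

\section{Introduction} \label{sec:intro}

Suppose that $T$ units enter an experiment in sequence, and that each must be sent to treatment or control as soon as its covariates are seen. The experimenter would like similar units to receive opposite treatments, but cannot wait for the whole sample before forming pairs. One solution, due to \cite{kk2014}, is to hold unmatched units in a reservoir and to pair a newcomer with one of them when the two are close enough.

\cite{morrison2025} showed that asymptotically nothing need be lost by working online. His Theorem 1 gives a central limit theorem (CLT) for the inverse propensity weighting (IPW) estimator, with the same variance as offline matched pairs, provided that the reservoir is small and the pairs are close. His Theorem 2 verifies these conditions for a design whose pairing radius shrinks over time. The proof pairs off the leftover units artificially, bounds the resulting error using sub-Gaussian tails, and then invokes Lemma S.1.4 of \cite{brs2022}. The work of establishing normality is done inside that lemma.

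In this paper, we prove both theorems from textbook facts. The estimator is the sum of a covariate imbalance term and a main term. The imbalance term vanishes by a second moment calculation. For the main term, the characteristic function given the covariates is an explicit product over pairs and unmatched units. Each pair's factor differs by $o(1/T)$, on average, from the factor it would contribute under independent assignment. We may therefore discard the pairing and apply the IID CLT. This comparison is our contribution. We also correct a factor of two in the published normalization, and we account for the running standardization of the covariates, which is part of Morrison's algorithm but is not treated in his proof.

The closest earlier work concerns offline designs. \cite{brs2022} proved the matched-pair CLT under Lipschitz conditions on the conditional moments. \citet[Theorem 4.2]{cytrynbaum2026a} covers much more general stratified designs assuming only finite second moments of the outcomes, and we borrow his device of approximating a conditional mean by Lipschitz functions. Our weaker outcome assumptions are thus already known in the offline setting. The split into a main term and an imbalance term is also standard. It is explicit in \cite{blst2026}, who call the vanishing of the latter ``fast-balancing,'' and the associated variance calculation appears in \cite{bai2022} and \cite{cytrynbaum2026b}.

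Two further ideas are borrowed. The observation that the reservoir forms a packing is Morrison's. The general strategy of comparing a dependent design with an independent one goes back at least to \cite{hajek1960}, who did so by coupling in the context of sampling without replacement. We have not seen the particular comparison below used for matched pairs.

Section \ref{sec:setup} fixes notation and states the comparison with independent assignment. Section \ref{sec:results} states the two theorems and relates them and their proofs to the earlier ones. Complete proofs are in Appendix \ref{sec:proofs}.

\section{Setup} \label{sec:setup}

Let $(X_t, Y_t(0), Y_t(1))$, $t \geq 1$, be IID, with covariates $X_t \in \bbR^d$ drawn from $P_X$ and real potential outcomes. Unit $t$ receives a treatment $Z_t \in \{0, 1\}$ and reveals $Y_t = Y_t(Z_t)$. In terms of the signs $S_t = 2Z_t - 1$, the IPW estimator of $\tau = \bbE[Y_1(1) - Y_1(0)]$ is
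$$\hat{\tau}_{\IPW}(T) = \frac{2}{T} \sum_{t = 1}^T S_t Y_t.$$
We place one condition on the outcomes.

\begin{assumption} \label{as:moments}
$\bbE[Y_1(z)^2] < \infty$ for $z \in \{0, 1\}$.
\end{assumption}

Let $\sigma_z^2 = \Var(Y_1(z))$, $g(x) = \bbE[Y_1(1) + Y_1(0) \mid X_1 = x]$ and $\cF_T = \sigma(X_1, \ldots, X_T)$. The letter $i$ always denotes $\sqrt{-1}$.

\begin{definition}[\citealp{morrison2025}] \label{def:reservoir}
A \textit{reservoir design} starts from an empty reservoir. At each time $t$, a measurable function of $(X_1, \ldots, X_t)$ selects one of two actions:
\begin{itemize}
\item[(a)] draw $S_t$ by a new fair coin flip and place $t$ in the reservoir, or
\item[(b)] take a specified unit $j$ out of the reservoir, record the pair $(j, t)$, and set $S_t = -S_j$.
\end{itemize}
The coins are independent of one another and of all covariates and potential outcomes.
\end{definition}

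At time $T$, let $\cM_T$ be the set of recorded pairs $(j, k)$, with $j < k$. Let $\cR_T$ be the reservoir and $n_{\cR}(T)$ its size. Our general results use only the following consequence of the definition.
\begin{itemize}
\item[(P)] The pairs in $\cM_T$ and the singletons in $\cR_T$ form an $\cF_T$-measurable partition of $\{1, \ldots, T\}$. Given $\cF_T$, each block of the partition is assigned by its own fair coin, with $S_k = -S_j$ in a pair, and these coins are independent of one another and of the potential outcomes.
\end{itemize}

Define the IID vectors $(A_t, B_t)$ by
$$A_t = Y_t(1) - Y_t(0) - \tau, \qquad B_t = Y_t(1) + Y_t(0) - g(X_t),$$
so that $\bbE[A_t] = 0$ and $\bbE[B_t \mid X_t] = 0$. Checking the two values of $S_t$ shows that $2S_tY_t - \tau = A_t + S_tB_t + S_t g(X_t)$. Hence
\begin{equation} \label{eq:split}
\sqrt{T}(\hat{\tau}_{\IPW}(T) - \tau) = \underbrace{\frac{1}{\sqrt{T}} \sum_{t = 1}^T (A_t + S_t B_t)}_{W_T} + \underbrace{\frac{1}{\sqrt{T}} \sum_{t = 1}^T S_t\, g(X_t)}_{I_T(g)}.
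\end{equation}
We call $W_T$ the main term and $I_T(g)$ the imbalance term. Let $W_T'$ be defined like $W_T$, but with IID fair signs $S_t'$ that are independent of everything else. The next proposition says that the pairing has no asymptotic effect on the main term.

\begin{proposition} \label{prop:compare}
Under Assumption \ref{as:moments}, every reservoir design satisfies
$$\bbE[e^{iuW_T}] - \bbE[e^{iuW_T'}] \to 0 \quad \text{for all } u \in \bbR.$$
\end{proposition}

Nothing is assumed here about the number or quality of the pairs. The reason is as follows. Given its covariates and its sign $s$, unit $t$ contributes a factor of the form $m_t + s h_t$ to the characteristic function. Two units with independent signs contribute $m_j m_k$, whereas two units with opposite signs contribute
\begin{equation} \label{eq:pair}
\tfrac{1}{2}(m_j + h_j)(m_k - h_k) + \tfrac{1}{2}(m_j - h_j)(m_k + h_k) = m_j m_k - h_j h_k.
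\end{equation}
The leading term of $h_t$ is $iu\,\bbE[B_t \mid X_t]/\sqrt{T}$, which is zero. So $h_t$ is of smaller order than $1/\sqrt{T}$, and even $T/2$ corrections $h_j h_k$ add up to $o(1)$.

\section{Analyzing reservoir designs} \label{sec:results}

Section \ref{ssec:general} gives one condition on a reservoir design that implies the CLT. Section \ref{ssec:packing} shows that Morrison's algorithm meets it.

\subsection{General results} \label{ssec:general}

In view of Proposition \ref{prop:compare}, the design only has to make $I_T(g)$ small. To measure how well it does so, we charge $1$ for each unmatched unit and the squared distance, capped at $1$, for each pair:
$$D_T = \frac{1}{T} \Bigg( n_{\cR}(T) + \sum_{(j, k) \in \cM_T} \min\{1, \|X_j - X_k\|_2^2\} \Bigg) \in [0, 1].$$

\begin{theorem} \label{thm:clt}
If Assumption \ref{as:moments} holds and a reservoir design has $D_T \overset{p}{\to} 0$, then
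$$\sqrt{T}(\hat{\tau}_{\IPW}(T) - \tau) \overset{d}{\to} N(0, 2\sigma_{\red}^2), \qquad \text{where } \sigma_{\red}^2 = \sigma_1^2 + \sigma_0^2 - \tfrac{1}{2} \Var(g(X_1)).$$
\end{theorem}

Theorem 1 of \cite{morrison2025} assumes that $n_{\cR}(T) = o_p(\sqrt{T/\log T})$ and that $T^{-1} \sum_{\cM_T} \|X_j - X_k\|_2^r \overset{p}{\to} 0$ for $r \in \{1, 2\}$. These conditions imply $D_T \overset{p}{\to} 0$. It also assumes sub-Gaussian outcomes, which implies Assumption \ref{as:moments}. Its remaining hypotheses (Lipschitz conditional moments, positive residual variances and a fourth moment for the covariates) are not needed. When $\sigma_{\red}^2 = 0$, the limit is the point mass at zero.

The limiting variance is printed in that paper as $\sigma_{\red}^2$ rather than $2\sigma_{\red}^2$. This is a slip in normalization: $\sigma_{\red}^2$ is correct when one scales by $\sqrt{T/2}$, the square root of the number of pairs in \cite{brs2022}. To confirm the factor, take $X_1$ uniform on $[0, 1]$ and let $Y_1(0)$ and $Y_1(1)$ be standard normal, with all three independent. Under any reservoir design, the variables $S_t Y_t$ are then IID standard normal. Thus $\sqrt{T}\hat{\tau}_{\IPW}(T)$ is exactly $N(0, 4)$, while $\sigma_{\red}^2 = 2$. The value $2\sigma_{\red}^2$ is the efficiency bound of \cite{hahn1998} at treatment probability $1/2$.

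To see what Proposition \ref{prop:compare} saves, recall the route taken by \cite{brs2022}. They condition on the covariates and the treatments, and show that the resulting random variances converge in each arm. They then verify a conditional Lindeberg condition, pass to subsequences to obtain a conditional normal limit, and combine it with a second normal limit for the conditional means. The other proofs that we know, including those of \cite{cytrynbaum2026a} and \cite{blst2026}, also rest on a conditional or martingale CLT.\footnote{This describes earlier versions of those two papers. We have not checked the appendices of their 2026 revisions.} Even a direct application of the martingale CLT to $W_T$ would require a Lindeberg condition and a limit for a variance that depends on the assignments. Here we average over the signs before taking any limit, and the identity \eqref{eq:pair}, with one use of dominated convergence, replaces all of these steps. The reservoir also needs no separate treatment, since an unmatched unit already has an independent sign.

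\subsection{Verifying the condition via packing} \label{ssec:packing}

Morrison's algorithm standardizes the covariates seen so far before it computes distances. Let $s_{t, \ell}$ be the sample standard deviation of the $\ell$th coordinates of $X_1, \ldots, X_t$. If those $t$ values are all equal, the coordinate contributes nothing to any distance, and we set $s_{t, \ell} = 1$. Centering does not affect differences, so distances at time $t$ are measured in the norm
$$\|x\|_{(t)} = \Bigg( \sum_{\ell = 1}^d x_\ell^2 / s_{t, \ell}^2 \Bigg)^{1/2}.$$

\begin{definition}[\citealp{morrison2025}, Algorithm 1] \label{def:packing}
Let $\lambda_t = t^{-1/((2 + \delta)d)}$. At time $t$, the \textit{packing design} finds the unit $j \in \cR_{t - 1}$ that minimizes $\|X_t - X_j\|_{(t)}$, with ties broken by a fixed rule. It pairs $t$ with $j$ if this distance is less than $\lambda_t$. Otherwise, or if $\cR_{t - 1}$ is empty, it places $t$ in the reservoir.
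\end{definition}

Paired units are close because $\lambda_t \to 0$. Unmatched units are far apart, so only a few of them fit in any bounded region. These two observations give the second theorem.

\begin{theorem} \label{thm:packing}
Suppose that $\bbE[\|X_1\|_2^2] < \infty$, and run the packing design with $\delta > -1$.
\begin{itemize}
\item[(a)] Almost surely, $n_{\cR}(T)/T \to 0$ and $T^{-1} \sum_{(j, k) \in \cM_T} \|X_j - X_k\|_2^r \to 0$ for $r \in \{1, 2\}$. Consequently, under Assumption \ref{as:moments},
$$\sqrt{T}(\hat{\tau}_{\IPW}(T) - \tau) \overset{d}{\to} N(0, 2\sigma_{\red}^2).$$
\item[(b)] If $X_1$ is sub-Gaussian and $\delta > 0$, then $n_{\cR}(T) = o_p(\sqrt{T/\log T})$.
\end{itemize}
\end{theorem}

Part (b) plays no role in our CLT. We include it so that every assertion of Theorem 2 of \cite{morrison2025} is recovered. Part (a) also covers $\delta = 0$, which is the value used in that paper's simulations but lies outside its theory.

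\begin{thebibliography}{9}

\bibitem[Bai(2022)]{bai2022}
Y.~Bai.
\newblock Optimality of matched-pair designs in randomized controlled trials.
\newblock \emph{American Economic Review}, 112(12):3911--3940, 2022.

\bibitem[Bai et~al.(2022)Bai, Romano, and Shaikh]{brs2022}
Y.~Bai, J.~P. Romano, and A.~M. Shaikh.
\newblock Inference in experiments with matched pairs.
\newblock \emph{Journal of the American Statistical Association}, 117(540):1726--1737, 2022.

\bibitem[Bai et~al.(2026)Bai, Liu, Shaikh, and Tabord-Meehan]{blst2026}
Y.~Bai, J.~Liu, A.~M. Shaikh, and M.~Tabord-Meehan.
\newblock On the efficiency of highly stratified experiments.
\newblock arXiv:2307.15181, version of March 2026. First posted 2023.

\bibitem[Cytrynbaum(2026a)]{cytrynbaum2026a}
M.~Cytrynbaum.
\newblock Fine stratification of survey experiments.
\newblock arXiv:2111.08157, version of September 2026. First posted 2021.

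\bibitem[Cytrynbaum(2026b)]{cytrynbaum2026b}
M.~Cytrynbaum.
\newblock The limits of experimental design: Covariate balance beyond low dimension.
\newblock arXiv:2608.18057, 2026.

\bibitem[Hahn(1998)]{hahn1998}
J.~Hahn.
\newblock On the role of the propensity score in efficient semiparametric estimation of average treatment effects.
\newblock \emph{Econometrica}, 66(2):315--331, 1998.

\bibitem[H\'ajek(1960)]{hajek1960}
J.~H\'ajek.
\newblock Limiting distributions in simple random sampling from a finite population.
\newblock \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 5:361--374, 1960.

\bibitem[Kapelner and Krieger(2014)]{kk2014}
A.~Kapelner and A.~Krieger.
\newblock Matching on-the-fly: Sequential allocation with higher power and efficiency.
\newblock \emph{Biometrics}, 70(2):378--388, 2014.

\bibitem[Morrison(2025)]{morrison2025}
T.~Morrison.
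\newblock Reservoir designs for online paired experiments.
\newblock arXiv:2505.17247, 2025.

\end{thebibliography}

\appendix

\section{Proofs} \label{sec:proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:compare}]
Fix $u$, write $\theta = u/\sqrt{T}$, and set
$$m_t = \bbE[e^{i\theta A_t} \cos(\theta B_t) \mid X_t], \qquad h_t = i\,\bbE[e^{i\theta A_t} \sin(\theta B_t) \mid X_t].$$
For $s = \pm 1$ we have $m_t + s h_t = \bbE[e^{i\theta(A_t + sB_t)} \mid X_t]$, which has modulus at most one. Given $\cF_T$, the vectors $(A_t, B_t)$ are independent of one another and of the signs, and the law of each depends only on its own $X_t$. Therefore
$$\bbE[e^{iuW_T} \mid \cF_T, S_1, \ldots, S_T] = \prod_{t = 1}^T (m_t + S_t h_t),$$
and likewise for $W_T'$ with the signs $S_t'$. Averaging over the signs, using (P) and \eqref{eq:pair}, gives
$$\bbE[e^{iuW_T} \mid \cF_T] = \prod_{(j, k) \in \cM_T} (m_j m_k - h_j h_k) \prod_{t \in \cR_T} m_t, \qquad \bbE[e^{iuW_T'} \mid \cF_T] = \prod_{(j, k) \in \cM_T} m_j m_k \prod_{t \in \cR_T} m_t.$$
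All of these factors lie in the closed unit disk, where telescoping gives $|\prod a_n - \prod b_n| \leq \sum |a_n - b_n|$. Since the pairs are disjoint, the two conditional expectations differ by at most $\sum_{\cM_T} |h_j h_k| \leq \frac{1}{2} \sum_{t = 1}^T |h_t|^2$. Taking expectations,
$$\left| \bbE[e^{iuW_T}] - \bbE[e^{iuW_T'}] \right| \leq \frac{T}{2}\, \bbE|h_1|^2 \leq \frac{1}{2}\, \bbE \left| e^{iuA_1/\sqrt{T}} \sqrt{T} \sin\big(uB_1/\sqrt{T}\big) - uB_1 \right|^2.$$
The last step uses $\bbE[uB_1 \mid X_1] = 0$ and the conditional Jensen inequality. The final integrand tends to zero pointwise and is at most $4u^2B_1^2$, so its expectation tends to zero by dominated convergence.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}]
The summands $A_t + S_t'B_t$ of $W_T'$ are IID, with mean zero and variance
$$\bbE[A_1^2] + \bbE[B_1^2] = \Var(Y_1(1) - Y_1(0)) + \Var(Y_1(1) + Y_1(0)) - \Var(g(X_1)) = 2\sigma_{\red}^2.$$
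By the classical CLT, Proposition \ref{prop:compare} and L\'evy's continuity theorem, $W_T \overset{d}{\to} N(0, 2\sigma_{\red}^2)$. By \eqref{eq:split} and Slutsky's theorem, it remains to show that $I_T(g) \to 0$ in $L^2$.

For any $f \in L^2(P_X)$, write $I_T(f) = T^{-1/2} \sum_{t = 1}^T S_t f(X_t)$. Conditioning on $\cF_T$ and using (P),
$$\bbE[I_T(f)^2] = \frac{1}{T}\, \bbE\Bigg[ \sum_{(j, k) \in \cM_T} (f(X_j) - f(X_k))^2 + \sum_{t \in \cR_T} f(X_t)^2 \Bigg].$$
This is always at most $2\bbE[f(X_1)^2]$, because $(a - b)^2 \leq 2a^2 + 2b^2$. If $f$ is bounded and Lipschitz, choose $L$ with $|f| \leq L$ and $|f(x) - f(y)| \leq L \min\{1, \|x - y\|_2\}$. The display is then at most $L^2\, \bbE[D_T]$, which tends to zero by bounded convergence. For every such $f$, the identity $I_T(g) = I_T(f) + I_T(g - f)$ now yields
$$\limsup_{T \to \infty} \|I_T(g)\|_{L^2} \leq \sqrt{2}\, \|g - f\|_{L^2(P_X)}.$$
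The right side can be made arbitrarily small, since $g \in L^2(P_X)$ and bounded Lipschitz functions are dense in $L^2$ of any Borel probability measure on $\bbR^d$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:packing}]
By the strong law of large numbers, each positive sequence $(s_{t, \ell})_{t \geq 1}$ converges almost surely to a positive finite limit. (The limit is $1$ if coordinate $\ell$ is almost surely constant.) Hence there is an almost surely finite random variable $C$ such that
$$C^{-1} \|x\|_{(t)} \leq \|x\|_2 \leq C \|x\|_{(t)} \quad \text{for all } t \text{ and } x.$$

A pair $(j, k)$ therefore has $\|X_j - X_k\|_2 < C\lambda_k$. Each $k$ belongs to at most one pair and $\lambda_k \to 0$, so
$$\frac{1}{T} \sum_{(j, k) \in \cM_T} \|X_j - X_k\|_2^r \leq \frac{C^r}{T} \sum_{k = 1}^T \lambda_k^r \to 0.$$

If $j < k$ both lie in $\cR_T$, then $j$ was in the reservoir when $k$ arrived and found no match. Thus $\|X_j - X_k\|_2 \geq \lambda_k/C \geq \lambda_T/C$, and the open balls of radius $\rho = \lambda_T/(2C)$ around the reservoir points are disjoint. Those centered within distance $K$ of the origin lie in a ball of radius $K + \rho$. Comparing volumes gives, for every $K > 0$,
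\begin{equation} \label{eq:packing}
n_{\cR}(T) \leq \left(1 + \frac{2CK}{\lambda_T}\right)^d + \sum_{t = 1}^T \mathbf{1}\{\|X_t\|_2 > K\}.
\end{equation}

For (a), fix a positive integer $K$. The first term in \eqref{eq:packing} is almost surely $O(T^{1/(2 + \delta)})$, which is $o(T)$ because $\delta > -1$. By the strong law, $\limsup_T n_{\cR}(T)/T \leq \bbP(\|X_1\|_2 > K)$ almost surely. Letting $K \to \infty$ gives $n_{\cR}(T)/T \to 0$. So $D_T \to 0$ almost surely, and Theorem \ref{thm:clt} applies.

For (b), sub-Gaussianity gives constants $a, b > 0$ with $\bbP(\|X_1\|_2 > K) \leq ae^{-bK^2}$ for all $K > 0$. Take $K = \log T$. The sum in \eqref{eq:packing} is then nonzero with probability at most $aTe^{-b(\log T)^2} \to 0$. Hence $n_{\cR}(T) = O_p(T^{1/(2 + \delta)} (\log T)^d)$, which is $o_p(\sqrt{T/\log T})$ when $\delta > 0$.
\end{proof}

\end{document}
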